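# A Unique Best Exploratory Bonus for RLHF Beyond Reverse KL

Claude

*Autonomous unpublished manuscript*

## Abstract

An exploratory bonus is a term added to the preference loss to make online RLHF explore. The General Exploratory Bonus (GEB) of Li, Oh and Li (2025) supplies such terms for every $\alpha$-divergence, but its guarantee is a sign condition on a derivative and gives no sample complexity. We replace that condition with a characterization. For every $\alpha\in[0,1)$, exactly one bonus, up to scaling and additive constants, learns an $\varepsilon$-optimal policy from $\widetilde O(\varepsilon^{-2})$ comparisons regardless of the reference model. Every other bonus needs $\Omega(\varepsilon^{-3})$, however its weight is tuned. The exceptional bonus violates the sign condition. We also prove finite-sample guarantees for GEB itself, with matching lower bounds. If $\chi$ is the ratio of a bonus's largest to smallest logarithmic slope, its sample complexity scales as $\chi^2/\varepsilon^2$ under reverse KL and as $\chi^3/\varepsilon^3+\varepsilon^{-1/(1-\alpha)}$ for $\alpha<1$. Of the nine published GEB instances, four are polynomially efficient and five can need exponentially many comparisons.

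## 1 Introduction

Online reinforcement learning from human feedback (RLHF) learns only about the responses it generates. When the reference model rarely produces the good ones, passive sampling can take exponentially long to find them (Xie et al., 2024).

A popular remedy is to add an *exploratory bonus* to the training loss (Zhang et al., 2024; Xie et al., 2024; Cen et al., 2024; Chen et al., 2025). These methods were designed for reverse KL regularization. Li, Oh and Li (2025) extend the approach to $\alpha$-divergences with GEB. Their main result (their Theorem 4.2, which we call the *GEB theorem*) gives a sufficient condition for the mixed derivative of the bonus, in the policy and the reference, to be negative. They take this sign as the definition of optimism.

That theorem does not say whether the learned policy converges, how fast it does so, or which of the many admissible bonuses to use. Regret bounds for general divergences have since been obtained by other means (Wu et al., 2026). They require explicit confidence widths, and for $\alpha<1$ they grow with the density ratio to the reference model.

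We answer these questions by analyzing the whole family of bonuses at once. Our contributions are as follows.

1. **A necessary and sufficient condition.** For forward KL, Hellinger, Jensen–Shannon and every $\alpha$-divergence with $\alpha\in[0,1)$, one explicit bonus achieves $\widetilde O(\varepsilon^{-2})$ with no dependence on density ratios (Theorem 4.2). All others need $\Omega(\varepsilon^{-3})$ (Theorem 3.3).
2. **Sharp rates for GEB.** For every $\alpha\in[0,1]$, we bound the sample complexity of decreasing bonuses from above and below. The bounds match, up to logarithms, in the accuracy, the slope ratio and the size of the policy class (Theorems 4.3 and 4.4).
3. **A classification.** We determine which of the nine published GEB instances explore efficiently (Section 5).

## 2 Preliminaries

**Regularized RLHF.** Prompts $x$ are drawn from $\rho$. Each prompt has a finite set of at least two responses, and all policies have full support. We write $\mathbb E_\pi$ for expectation over $x\sim\rho$ and $y\sim\pi(\cdot|x)$, and $\mathbb E_{\rm ref}$ when $\pi=\pi_{\rm ref}$. A labeler prefers $y$ to $y'$ with probability $\sigma(r^*(x,y)-r^*(x,y'))$, where $\sigma$ is the sigmoid. With $w=\pi/\pi_{\rm ref}$ and $\beta>0$, the objective is
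$$J(\pi)=\mathbb E_\pi r^*-\beta\,\mathbb E_{\rm ref}f(w).$$
Its maximizer is $\pi^*$, with ratio $w^*$, and $\mathrm{Gap}(\pi)=J(\pi^*)-J(\pi)$.

Throughout, $f\in C^2(0,\infty)$ satisfies $f''>0$, $f(1)=f'(1)=0$ and $f'(0^+)=-\infty$. The $\alpha$-divergence, for $\alpha\in[0,1]$, has $f''(w)=w^{\alpha-2}$. The values $\alpha=1,\frac12,0$ give reverse KL, Hellinger and forward KL. We set
$$a=1-\alpha,\qquad h(w)=wf'(w)-f(w).$$

**Implicit rewards.** The implicit reward of a policy is $r_\pi=\beta f'(w)$ (Rafailov et al., 2023; Wang et al., 2023). By first-order optimality, $r^*-r_{\pi^*}$ depends only on $x$. Writing $g_\pi=r_\pi-r_{\pi^*}$, we get
$$\mathrm{Gap}(\pi)=\beta\,\mathbb E_{\rm ref}\big[f(w)-f(w^*)-f'(w^*)(w-w^*)\big]=\mathbb E_{\rm ref}\big[w\,g_\pi+\beta h(w^*)-\beta h(w)\big].\tag{1}$$
The two integrands are equal and nonnegative.

**Function approximation.** The learner has a finite policy class $\Pi$ containing $\pi^*$. We assume *range* $R\ge1$, meaning that $|r_\pi(x,y)-r_\pi(x,y')|\le R$ for all $\pi\in\Pi$. Define
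$$\mathcal E(\pi;\pi')=\mathbb E_{x,\,y\sim\pi',\,y'\sim\pi_{\rm ref}}\big(g_\pi(x,y)-g_\pi(x,y')\big)^2,\qquad I(\pi)=\mathcal E(\pi;\pi).$$
Thus $I(\pi)$ is the error that $\pi$ reveals when it is used to collect data. We measure the difficulty of exploration by
$$D_T=\max_{\pi_1,\dots,\pi_T\in\Pi}\ \sum_{t\le T}\frac{I(\pi_t)}{4R^2+\sum_{i<t}\mathcal E(\pi_t;\pi_i)}.$$
This is a second-moment version of the sequential extrapolation coefficient used by Xie et al. (2024). For bounded linear rewards in dimension $d$, the elliptical potential lemma gives $D_T=O(d\log T)$ for every $\pi_{\rm ref}$.

## 3 Exploratory Bonuses and Why Almost All Are Slow

### 3.1 Exploratory bonuses

A *bonus* is a functional
$$B(\pi)=\mathbb E_{\rm ref}\,\varphi\big(\pi(y|x),\pi_{\rm ref}(y|x)\big),\qquad \varphi\in C^1\big((0,1)^2\big).\tag{2}$$
We write $p$ for the second argument of $\varphi$. GEB takes $\varphi=\beta h(u(\pi,p))$ for a design function $u$. The derivative condition in the GEB theorem is equivalent to
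$$\frac{\partial^2(p\varphi)}{\partial\pi\,\partial p}<0.\tag{3}$$

In round $t$ the learner computes
$$\pi_t\in\arg\min_{\pi\in\Pi}\ L_t(\pi)-\kappa_tB(\pi),\qquad L_t(\pi)=-\sum_{i<t}\log\sigma\big(r_\pi(x_i,y_i^+)-r_\pi(x_i,y_i^-)\big),$$
with a weight $\kappa_t\ge0$. Ties are broken by a fixed order on $\Pi$ that is part of the instance. Following Xie et al. (2024), the learner then draws $x_t\sim\rho$, $y_t\sim\pi_t$ and $y_t'\sim\pi_{\rm ref}$, and receives the ranked pair $(y_t^+,y_t^-)$.

**Definition 3.1 (Slow bonus).** Let $N\ge2$. A bonus is *$(\varepsilon,N)$-slow at range $R$* if, for every integer $k\ge C_0\log_2N$, there is an instance with range $R$, $\log|\Pi|\le4k$ and $D_T\le1+\log T$ for all $T$, on which
$$\Pr\big[\mathrm{Gap}(\pi_t)\ge\varepsilon\ \text{ for all }t\le kN\big]\ge\tfrac12 .$$
This must hold for every rule that chooses $\kappa_t$ from the history. It must also hold when $y'_t$ is drawn from $\pi_t$. Here $C_0$ is an absolute constant fixed in Appendix B.1.

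> **Implication.** A slow bonus needs $\Omega(N\log|\Pi|)$ comparisons on a class that is easy to explore, and no tuning of its weight repairs this.

### 3.2 Failure caused by a decoy

A *pair* consists of a prompt distribution, a reference model, a true policy $\pi^*$ and a *decoy* $\pi^\circ$. Its gain, gap and visibility are
$$G=B(\pi^\circ)-B(\pi^*),\qquad S=\mathrm{Gap}(\pi^\circ),\qquad I=I(\pi^\circ).$$
If pairs are placed on disjoint prompt sets and mixed, each of these three numbers is averaged.

**Lemma 3.2 (Decoy lemma).** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge\max\{2,\ \beta^{-2}(f'(\frac32)-f'(\frac12))^{-2}\}$. If a pair of range $R$ has $G\ge0$ and $I\le c_0/N$, then $B$ is $(c_0S,N)$-slow at range $R$.*

The proof is in Appendix B.1. It makes many copies of the decoy, so that in every round some copy fits the data at least as well as the truth.

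### 3.3 Failure of every bonus but one

Define the *centered value bonus*
$$B_f(\pi)=\mathbb E_{\rm ref}\,\varphi_f(w),\qquad \varphi_f(w)=(w-1)f'(w)-f(w).$$

**Theorem 3.3 (Uniqueness).** *Suppose $f'(\infty)<\infty$, and fix $\beta>0$ and a bonus $B$. At least one of the following holds.*

1. *$\varphi(\pi,p)=c_1\varphi_f(\pi/p)+c_2\,\pi/p+\psi(p)$ for constants $c_1>0$ and $c_2$ and a function $\psi$. In this case $B=c_1B_f+\text{const}$.*
2. *There are $R,c>0$ such that $B$ is $(\varepsilon,c\,\varepsilon^{-3})$-slow at range $R$ for all sufficiently small $\varepsilon$.*

Theorem 4.2 shows that the two cases are mutually exclusive. The hypothesis $f'(\infty)<\infty$ holds for all $\alpha<1$ and for Jensen–Shannon. The proof is in Appendices B.2 and B.3.

**Corollary 3.4.** *Let $\alpha\in[0,1)$. Every bonus that satisfies (3) on $(0,1)^2$ falls in case 2.*

*Proof.* In case 1 the mixed derivative equals $-c_1w\varphi_f''(w)/p$, where $\varphi_f''(w)=w^{\alpha-3}\big(2-\alpha-(1-\alpha)w\big)$. The mixed derivative is therefore positive for $w>(2-\alpha)/(1-\alpha)$. ∎

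> **Intuition.** When $f'(\infty)<\infty$, a policy can move mass $\delta$ to a very rare response by changing reward differences by $O(\delta)$. The change affects only an $O(\delta)$ fraction of comparisons, so its visibility is $O(\delta^3)$. If the bonus responds to this move at first order, a decoy gains bonus of order $\delta$ almost invisibly. That gain pays for ignoring a better response on another prompt. Only $B_f$ is flat along all such moves while still favoring the better response.

## 4 Exploratory Bonuses with Finite-Sample Optimism

**From optimism to regret.** The property we need is that a bad policy either has a smaller bonus than $\pi^*$ or reveals its own error. Fix $\eta\in(0,1)$ and a number $D\ge\max\{1,D_T\}$, and put
$$K=16e^{2R},\qquad\iota=4R^2+2K\log(|\Pi|/\eta),\qquad\zeta=D\iota/T,\qquad \overline{\mathrm{Gap}}=\frac1T\sum_{t\le T}\mathrm{Gap}(\pi_t).$$

**Lemma 4.1.** *Suppose there are $\gamma>0$ and finitely many $A_j>0$ and $\theta_j\in(0,\frac12]$ such that every $\pi\in\Pi$ satisfies*
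$$\mathrm{Gap}(\pi)\le\gamma\big(B(\pi^*)-B(\pi)\big)+\sum_jA_j\,I(\pi)^{\theta_j}.\tag{4}$$
*Let $\omega=\sum_jA_j\zeta^{\theta_j}$ and $\kappa_t=\gamma\iota/(K\omega)$. Then $\overline{\mathrm{Gap}}\le2\omega$ with probability at least $1-\eta$.*

The proof, in Appendix C.1, extends the argument of Liu et al. (2023) and Xie et al. (2024) to exponents below $\frac12$. All our upper bounds use this choice of $\kappa_t$.

**The exceptional bonus is efficient.** We have $\beta B_f(\pi)=\max_{\pi'}\{\mathbb E_{\pi'}r_\pi-\beta\mathbb E_{\rm ref}f(\pi'/\pi_{\rm ref})\}-\mathbb E_{\rm ref}r_\pi$. So $B_f$ is the centered value incentive of Zhang et al. (2024) and Cen et al. (2024), written for a general divergence. Up to affine terms, $\varphi_f$ is:

| Reverse KL | Hellinger | Forward KL |
|---|---|---|
| $-\log w$ | $2(\sqrt w+1/\sqrt w)$ | $\log w+1/w$ |

**Theorem 4.2.** *For every $f$, $\beta$ and $\pi_{\rm ref}$, the bonus $B_f$ gives $\overline{\mathrm{Gap}}\le2\sqrt\zeta$ with probability at least $1-\eta$.*

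*Proof.* Since $\varphi_f=h-f'$, identity (1) reads
$$\mathrm{Gap}(\pi)=\beta\big(B_f(\pi^*)-B_f(\pi)\big)+\mathbb E_\pi g_\pi-\mathbb E_{\rm ref}\,g_\pi\le\beta\big(B_f(\pi^*)-B_f(\pi)\big)+\sqrt{I(\pi)}.\tag{5}$$
Apply Lemma 4.1. ∎

The term $\mathbb E_{\rm ref}h(w)$ inside $B_f$ is the one that Li, Oh and Li show to be non-optimistic on its own. By Theorem 3.3, it cannot be dropped when $\alpha<1$.

**GEB provably explores.** Most GEB bonuses are not value functions, so (5) does not apply to them. We use conservation of mass instead. Suppose $\pi$ has the right reward differences on the responses it sees but misses a good response. Then it overweights the responses it sees, and a decreasing bonus penalizes it. Define the *logarithmic slope* $s=-\pi\,\partial\varphi/\partial\pi$.

**Theorem 4.3 (Upper bound for GEB).** *Let $f$ be an $\alpha$-divergence. Suppose $0<m\le s(u,\pi_{\rm ref}(y|x))\le M$ for all $(x,y)$ and all $u$ between $\min_\Pi\pi(y|x)$ and $\max_\Pi\pi(y|x)$. Let $\chi=M/m$. With probability at least $1-\eta$:*

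*(a) If $\alpha=1$, then $\overline{\mathrm{Gap}}\le2\chi\sqrt\zeta$.*

*(b) If $\alpha<1$, then with $Q=R+\beta/a$ and $\theta=\min\{a,\frac13\}$,*
$$\overline{\mathrm{Gap}}\le32\,\chi\,\frac{aQ}\beta\,(Q\zeta)^{1/3}+8\,Q^{1-2\theta}\zeta^{\theta}.$$

The proof is in Appendix C.2. For fixed $\alpha,\beta,R,\eta$, accuracy $\varepsilon$ therefore takes $O(D\log|\Pi|\cdot N_\alpha)$ comparisons, where
$$N_1=\frac{\chi^2}{\varepsilon^2},\qquad N_\alpha=\frac{\chi^3}{\varepsilon^3}+\varepsilon^{-1/(1-\alpha)}\quad(\alpha<1).$$
For $\alpha=1$ the constant does not depend on $\beta$.

**These rates are sharp.** The next result holds for each bonus individually.

**Theorem 4.4 (Lower bound for GEB).** *Let $\varphi$ depend only on $\pi$. Suppose $0<s(u)\le A\,s(u')$ whenever $u,u'\in(0,\frac12]$ are within a factor of two. Take integers $n_1,n_2\ge2$ with $\chi:=s(1/n_1)/s(1/n_2)\ge1$.*

*(a) If $\alpha=1$, there is $c=c(A)>0$ such that $B$ is $(\varepsilon,cN_1)$-slow at range $1$ whenever $\beta\le1$, $\varepsilon\le c\beta$ and $\beta\log(n_1n_2/\varepsilon)\le c$.*

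*(b) If $\alpha<1$, there are $R,c>0$, depending only on $\alpha,\beta,A$, such that $B$ is $(\varepsilon,cN_\alpha)$-slow at range $R$ for all $\varepsilon\le c$.*

*In these instances all reference probabilities lie in $[(\varepsilon/(n_1n_2))^{C},\frac12]$, where $C$ depends on the same parameters as $c$.*

The proof is in Appendix C.3. The supremum of $s(1/n_1)/s(1/n_2)$ is within a factor $A^2$ of the slope ratio on $(0,\frac12]$. So if $s$ also varies by a bounded factor on $[\frac12,1)$, the two definitions of $\chi$ agree up to constants in the worst case over instances.

> **Takeaways.** Under reverse KL, every bonus with a bounded slope ratio attains the rate $\varepsilon^{-2}$. For $\alpha<1$ such bonuses still converge, with exponent $\max\{3,1/(1-\alpha)\}$. Only $B_f$ restores the exponent $2$.

## 5 Consequences for the Published Bonuses

We apply Theorems 4.3 and 4.4 to the nine bonuses in Table 2 of Li, Oh and Li (2025). Assume $e^{-H}\le\pi_{\rm ref}\le\frac12$, so that $H$ plays the role of response length. Write $\Lambda=\operatorname{arctanh}(1-\pi)=\frac12\log\frac{2-\pi}{\pi}$. The upper bounds below omit the factor $D\log|\Pi|$.

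| Divergence | $\varphi$ | Slope $s$ | Comparisons needed |
|---|---|---|---|
| Reverse KL | $-\pi$ | $\pi$ | $e^{\Omega(H)}$ |
| Reverse KL | $1/\pi$ | $1/\pi$ | $e^{\Omega(H)}$ |
| Reverse KL | $\Lambda$ | $1/(2-\pi)$ | $O(\varepsilon^{-2})$ |
| Forward KL | $\log(1-\pi)$ | $\pi/(1-\pi)$ | $e^{\Omega(H)}$ |
| Forward KL | $-\log\pi$ | $1$ | $O(\varepsilon^{-3})$ |
| Forward KL | $\log\Lambda$ | $1/((2-\pi)\Lambda)$ | $O(H^3\varepsilon^{-3})$ |
| Hellinger | $\sqrt{1.5-\pi}$ | $\pi/(2\sqrt{1.5-\pi})$ | $e^{\Omega(H)}$ |
| Hellinger | $1/\sqrt\pi$ | $1/(2\sqrt\pi)$ | $e^{\Omega(H)}$ |
| Hellinger | $\sqrt{\Lambda+0.5}$ | $1/(2(2-\pi)\sqrt{\Lambda+0.5})$ | $O(H^{3/2}\varepsilon^{-3})$ |

**Four bonuses are efficient.** In the third row $\chi\le2$, and in the fifth $\chi=1$. For $\alpha<1$ the range assumption gives $w\ge(\beta/(aQ))^{1/a}$, since every prompt has a response with $w\ge1$. Hence $\pi=\Omega(e^{-H})$ and $1-\pi=\Omega(1)$, so $\Omega(1)\le\Lambda\le O(H)$. This gives $\chi=O(H)$ in the sixth row and $\chi=O(\sqrt H)$ in the ninth.

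**Five bonuses are not.** In the other rows, apply Theorem 4.4 with $\{n_1,n_2\}=\{2,\lfloor e^{c'H}\rfloor\}$ for a small constant $c'$. Then $\chi=e^{\Theta(H)}$, and we may take $\log|\Pi|=O(H)$. The accuracy $\varepsilon$ is a constant when $\alpha<1$. When $\alpha=1$, both $\beta$ and $\varepsilon$ are $\Theta(1/H)$. These bonuses weigh short and long responses so differently that a tiny distortion on one kind of prompt outweighs a real error on the other.

## 6 Conclusion

For $\alpha<1$, the centered value bonus is the only bonus with sub-cubic sample complexity. The efficiency of a decreasing GEB bonus is determined by its slope ratio.

These results concern a fixed bonus of the form (2), a fixed reference model, and exact optimization over a finite realizable class. They do not cover the practical variant that evaluates the bonus on rejected responses only. The lower bounds are worst-case, so they are compatible with the reported empirical gains of GEB. We do not claim that the dependence on $D$ or the factor $e^{2R}$ is optimal.

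## Appendix A. Related Works

**Value incentives.** A likelihood-based learner can settle on a model that is wrong only where it does not look (Borkar and Varaiya, 1979). Our trap pairs are instances of this phenomenon. Kumar and Becker (1982) proposed biasing the likelihood toward high value, and Liu et al. (2023) analyzed that idea with function approximation. Zhang et al. (2024), Cen et al. (2024) and Xie et al. (2024) brought it to KL-regularized RLHF. Theorem 4.2 is a direct extension of this line of work, and Theorem 4.3(a) with $\chi=1$ is essentially the guarantee of Xie et al. The new results are the uniqueness theorem, the guarantees for bonuses that are not value functions, and the matching lower bounds.

**Lower bounds for specific algorithms.** Xie et al. (2024) show that online DPO can be exponentially slow. Li and Yan (2025) show that KL value incentives can be slow for every bonus weight, because of the sampling protocol or a large reward range. Our lower bounds hold at a fixed reward range, and they isolate the effect of the shape of the bonus.

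**Explicit uncertainty.** Confidence widths give polylogarithmic regret under reverse KL (Zhao et al., 2025; Ji et al., 2026), and Z.-Y. Zhang et al. (2026) place such widths inside a DPO bonus. These methods are not of the form (2). For general $f$ and rewards in $[0,1]$, Wu et al. (2026) obtain regret $O(\beta^{-1}\mathcal C\,d\log(|\mathcal R|T/\eta))$. Here $\mathcal R$ is the reward class, $d$ is a pointwise eluder dimension, and $\mathcal C$ is the largest value of $1/(wf''(w))$ over the convex hull of $\mathcal R$. Their bound is better than Theorem 4.2 when $\mathcal C$ is small. For an $\alpha$-divergence, however, $\mathcal C=\max w^{1-\alpha}$ can be of order $e^{(1-\alpha)H}$. Theorem 4.2 has no such factor.

## Appendix B. Slowness of Exploratory Bonuses

### B.1 Proof of Lemma 3.2

**The instance.** Let $v=c_0/N$ and $T=\lfloor kN\rfloor$. With a small absolute probability $\mu$, fixed below, draw the prompt from the given pair. Otherwise draw a *padding* prompt: a uniform sign vector $x=(x_0,\dots,x_{32^k})$, with responses $\pm1$ and a uniform reference.

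The class is $\{\pi^0,\dots,\pi^{32^k}\}$, so $\log|\Pi|\le4k$. The truth is $\pi^0$, and it comes last in the tie-breaking order. On the pair's prompts, $\pi^0=\pi^*$ and $\pi^j=\pi^\circ$ for $j\ge1$. On padding prompts, $\pi^j$ is defined by
$$r_{\pi^j}(x,+1)-r_{\pi^j}(x,-1)=\sqrt v\,x_j .$$
By the assumption on $N$, these policies have probabilities in $[\frac14,\frac34]$.

By symmetry, the padding prompts contribute equally to the bonus of every policy. Hence, for $j\ge1$, we have $B(\pi^j)\ge B(\pi^0)$ and $\mathrm{Gap}(\pi^j)\ge\mu S$.

The value $\mathcal E(\pi^j;\pi^i)\le4R^2$ is the same for all $i,j\ge1$. So the $n$-th decoy in any sequence contributes at most $1/n$ to the sum defining $D_T$, while $\pi^0$ contributes zero. This gives the required bound on $D_T$.

**An auxiliary run.** Run the algorithm with $\pi^0$ removed from the class. It suffices to show that, with probability at least $\frac12$,
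$$\min_{j\ge1}L_{t+1}(\pi^j)\le L_{t+1}(\pi^0)\quad\text{for all }0\le t\le T.\tag{6}$$
On this event $\pi^0$ would never be selected, whatever the weights $\kappa_t$. The real run then coincides with the auxiliary one.

Call a round a *split* if it has a padding prompt and two different responses. Under either sampling scheme, a round is a split with conditional probability at least $\frac14$. Given a split, $x$ is still uniform, and the winner $o\in\{\pm1\}$ depends on $x$ only through $x_0$.

Let $n_t$ count the splits up to round $t$, and let $Z_j(n)$ be the sum of $x_jo$ over the first $n$ splits. Then the $Z_j$ with $j\ge1$ are independent simple random walks. Since $\log\sigma(u)-u/2$ is an even function,
$$L_{t+1}(\pi^j)-L_{t+1}(\pi^0)=U_t-\tfrac{\sqrt v}2Z_j(n_t).$$
Here $U_t$ is $\frac{\sqrt v}2Z_0(n_t)$ plus the excess loss of $\pi^\circ$ over $\pi^*$ on the pair's prompts.

We bound the increments of $U_t$. On a split, the increment has size $\sqrt v/2$ and mean at most $v/4$. On a prompt of the pair, let $\Delta$ be the decoy's error in the reward difference of the two responses. The increment has size at most $|\Delta|$, and its mean is a Bernoulli KL divergence, which is at most $\Delta^2/8$. Under either sampling scheme, $\mathbb E\Delta^2\le2I\le2v$. Therefore $U_t\le vt+Y_t$ for a martingale $Y$ with $\mathbb EY_t^2\le vt$.

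**Four good events.** Let $t_0$ be a power of two and $\lambda_t=\frac1{50}\sqrt{v\,t\min(t,k)}$.

1. *The first $t_0$ prompts are padding prompts.* This fails with probability at most $t_0\mu$.

2. *$n_t\ge t/8$ for all $t\ge t_0$.* By the Azuma–Hoeffding inequality, this fails with probability at most $\sum_{t\ge t_0}e^{-t/32}$.

3. *$\max_{j\ge1}Z_j(n)=n$ for $n\le k$, and $\max_{j\ge1}Z_j(n)\ge\sqrt{nk/8}$ for $k<n\le T$.* For each $n$, a single walk succeeds with probability at least $(3/32)^k$. This is clear for $n\le k$. For $n>k$, cut the walk into $k$ blocks of length at least $n/(2k)$. By the Paley–Zygmund inequality and symmetry, a block of length $l$ has sum at least $\sqrt l/2$ with probability at least $3/32$. So the event fails with probability at most $Te^{-3^k}$.

4. *$Y_t\le\lambda_t/2$ for $t_0\le t\le T$.* By Kolmogorov's inequality, the failure probability on $[2^i,2^{i+1})$ is at most $2\cdot10^4/\min(2^i,k)$. The total is at most $2\cdot10^4\big(2/t_0+(\log_2T)/k\big)$.

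Choose $t_0$ large, then $\mu=1/(8t_0)$, and then $C_0\ge t_0$ large, so that each event fails with probability at most $\frac18$. Put $c_0=\min\{\mu,10^{-4}\}$. This ensures $vt\le\lambda_t/2$ for $t\le T$.

For $t<t_0$, events 1 and 3 give (6). For $t\ge t_0$, events 2–4 give
$$U_t\le\lambda_t\le\tfrac{\sqrt v}2\max_{j\ge1}Z_j(n_t),$$
which is again (6). ∎

### B.2 Three pairs

Assume $f'(\infty)<\infty$, and let $z(w)=\beta(f'(\infty)-f'(w))$. This is a decreasing bijection of $(0,\infty)$. The decoy's error is $g=z(w^*)-z(w)$. Also $h(w)/w\to0$ as $w\to\infty$. Write
$$b(\pi,p)=p\,\varphi(\pi,p),\qquad\Gamma_q(u,d)=b(u+d,q)-b(u,q).$$

Each pair below has one prompt, with *common* responses and *rare* responses. We fix all other parameters and let the rare reference masses tend to zero. The ratios $w$ and $w^*$ stay bounded away from zero, uniformly for small $\delta$, so the ranges are uniformly bounded.

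**Trap.** Let $\delta\le\frac18$ and $\delta'=z(\frac34-\delta)-z(\frac34)=\Theta(\delta)$. There are two rare responses $y_1,y_2$, each of reference mass $q$. There are also $n\ge2$ common responses, which share their total mass equally under every policy. With $\xi=q\,z^{-1}(\delta')$, set

| | common (total) | $y_1$ | $y_2$ |
|---|---|---|---|
| $\pi^\circ$ | $\frac34-\xi$ | $\frac14$ | $\xi$ |
| $\pi^*$ | $\frac34-\delta-\xi$ | $\xi$ | $\frac14+\delta$ |

As $q\to0$, we have $g\to\delta'$ on the common responses and on $y_1$. On $y_2$, the error is bounded, and both $\pi^\circ$ and $\pi_{\rm ref}$ have vanishing mass. Hence $I\to0$.

Keeping only the $y_1$ term of (1) gives
$$S\ge\tfrac14g(y_1)+\beta q\big(h(\xi/q)-h(1/(4q))\big)\longrightarrow\delta'/4 .$$
The two terms $b(\xi,q)$ cancel in the gain, so
$$G=n\Big[b\big(\tfrac{3/4-\xi}n,\tfrac{1-2q}n\big)-b\big(\tfrac{3/4-\delta-\xi}n,\tfrac{1-2q}n\big)\Big]-\Gamma_q(\tfrac14,\delta).\tag{7}$$

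**Transfer.** Let $u_1,u_2,d>0$ with $u_i+d<\frac12$. Two rare responses have reference masses $q_1,q_2$. One policy gives them masses $(u_1+d,u_2)$, and the other gives $(u_1,u_2+d)$. One common response takes the rest. Either policy may serve as the decoy. Then $g\to0$ everywhere, so $I\to0$, and
$$G=\pm\big(\Gamma_{q_1}(u_1,d)-\Gamma_{q_2}(u_2,d)\big).$$

**Boost.** Fix positive probability vectors $(\pi_i)$ and $(p_i)$ of the same length, at least two. Put
$$\pi_i^\delta=p_i\,z^{-1}\big(z(\pi_i/p_i)+\delta\big),\qquad u_\delta=1-\sum_i\pi_i^\delta=\Theta(\delta).$$
The reference is $((1-q)p,\,q)$. The two policies are $(\pi^\delta,u_\delta)$ and $(\pi^{2\delta},u_{2\delta})$, and either may serve as the decoy.

As $q\to0$, the error tends to the same value $\pm\delta$ on all common responses, and to $0$ on the rare one. Hence $\lim I\le u_{2\delta}\delta^2=O(\delta^3)$. With $\Phi(\delta)=\sum_ib(\pi_i^\delta,p_i)$, the gain is
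$$G=\pm\big(\Phi(2\delta)-\Phi(\delta)+\Gamma_q(u_\delta,u_{2\delta}-u_\delta)\big)+o(1).$$

### B.3 Proof of Theorem 3.3

Assume that case 2 fails. Say that $B$ is *stuck* if there are pairs of bounded range with $G\ge0$, with $S$ bounded away from zero, and with $I$ arbitrarily small. By Lemma 3.2, a stuck bonus satisfies case 2. So $B$ is not stuck.

**Step 1: the bonus is linear on rare responses.** We claim that for all admissible $u_1,u_2,d$,
$$\Gamma_{q_1}(u_1,d)-\Gamma_{q_2}(u_2,d)\to0\qquad\text{as }q_1,q_2\to0.\tag{8}$$

Suppose first that $\Gamma_q(\frac14,\frac18)$ is unbounded as $q\to0$. Then there are transfers with arbitrarily large gain and arbitrarily small visibility. Mixing them equally with traps at $\delta=\frac18$ and $n=2$ shows that $B$ is stuck.

So $\Gamma_q(\frac14,\frac18)$ is bounded. By (7), those traps have $G\ge-C$ for all small $q$. If (8) failed, there would be transfers with $G\ge c>0$ and arbitrarily small visibility. Mixing them with traps, with weight $c/(c+C)$ on the trap, would again show that $B$ is stuck. This proves (8).

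By (8) and the Cauchy criterion, $\lim_{q\to0}\Gamma_q(u,d)$ exists and does not depend on $u$. The limit is additive in $d$. It is also measurable, being a pointwise limit of continuous functions. Hence it equals $c_2d$ for a constant $c_2$. Subtracting $c_2\pi$ from $b$ changes $B$ only by a constant, so we may assume $\Gamma_q\to0$.

**Step 2: the bonus is flat along every boost.** By (7), for each small $\delta$ there is now a trap with $G\ge-C\delta$, $S\ge c\delta$ and $I\le\delta^3$.

Suppose some vectors $(\pi_i),(p_i)$ have $\Phi'(0)\ne0$. Choosing the appropriate decoy gives boosts with $G\ge|\Phi'(0)|\delta/2$ and $I=O(\delta^3)$. A mixture of the trap and the boost, with weights independent of $\delta$, has
$$G\ge0,\qquad S=\Omega(\delta),\qquad I=O(\delta^3).$$
Lemma 3.2 with $\delta=\Theta(\varepsilon)$ then gives case 2, a contradiction.

So $\Phi'(0)=0$ always. At $\delta=0$, the derivative of $\pi_i^\delta$ is $-p_i/(\beta f''(\pi_i/p_i))$. Hence all such probability vectors satisfy
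$$\sum_i\Psi(\pi_i,p_i)=0,\qquad\text{where }\Psi(\pi,p)=\frac{p\,\partial_\pi b(\pi,p)}{f''(\pi/p)}.\tag{9}$$

**Step 3: solving the functional equation.** Take $P,P'\in(0,1)^2$ with $P+P'\in(0,1)^2$, and let $P''=(1,1)-P-P'$. Applying (9) to $(P,P',P'')$ and to $(P+P',P'')$ gives
$$\Psi(P+P')=\Psi(P)+\Psi(P').$$
Since $\Psi$ is continuous, it is linear. Equation (9) also gives $\Psi(\frac12,\frac12)=0$, so $\Psi=c_1(\pi-p)$. Therefore
$$\partial_\pi b=c_1(w-1)f''(w)=c_1\varphi_f'(w).$$
Integrating in $\pi$ and restoring $c_2\pi$ gives the form in case 1.

It remains to show that $c_1>0$. By (5), traps with $\delta=\frac18$ and small $q$ satisfy
$$\beta\big(B_f(\pi^*)-B_f(\pi^\circ)\big)\ge S-\sqrt I>0.$$
If $c_1\le0$, these traps have $G\ge0$, and $B$ is stuck. Hence $c_1>0$. ∎

## Appendix C. Finite-Sample Optimism

### C.1 Proof of Lemma 4.1

We begin with a standard likelihood bound. Fix $\pi\in\Pi$. Let $P^*$ and $P_\pi$ be the label distributions under $r^*$ and $r_\pi$. Let $H_i$ be the conditional expectation of $\sum_o(\sqrt{P^*(o)}-\sqrt{P_\pi(o)})^2$ in round $i$.

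The square root of the likelihood ratio in round $i$ has conditional mean $1-H_i/2$. Hence
$$\exp\Big(\tfrac12\big[L_t(\pi^*)-L_t(\pi)+\textstyle\sum_{i<t}H_i\big]\Big)$$
is a nonnegative supermartingale.

The sum defining $H_i$ is at least the squared total variation distance, and $\sigma'\ge e^{-R}/4$ on $[-R,R]$. So $H_i\ge\mathcal E(\pi;\pi_i)/K$. By Ville's inequality and a union bound, with probability at least $1-\eta$,
$$L_t(\pi^*)-L_t(\pi)\le2\log\frac{|\Pi|}\eta-\frac1K\sum_{i<t}\mathcal E(\pi;\pi_i)\qquad\text{for all }t\text{ and }\pi.$$

Define
$$W_t=4R^2+\sum_{i<t}\mathcal E(\pi_t;\pi_i),\qquad V_t=\frac{W_t}\iota,\qquad X_t=\frac{T\,I(\pi_t)}{D\,W_t}.$$
Then $I(\pi_t)=\zeta X_tV_t$, and the average of $X_t$ over $t\le T$ is at most $1$.

By optimality of $\pi_t$, we have $K\kappa_t(B(\pi^*)-B(\pi_t))\le\iota-W_t$. Equivalently,
$$\gamma\big(B(\pi^*)-B(\pi_t)\big)\le\omega(1-V_t).$$
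The weighted AM–GM inequality gives $(X_tV_t)^{\theta}\le\theta X_t+\theta V_t+1-2\theta$ for $\theta\le\frac12$. Substituting both bounds into (4) yields
$$\mathrm{Gap}(\pi_t)\le\sum_jA_j\zeta^{\theta_j}\big(2+\theta_j(X_t-2)\big).$$
Averaging over $t$ completes the proof. ∎

### C.2 Proof of Theorem 4.3

We prove (4) for a single prompt. Since $I\mapsto I^\theta$ is concave, Jensen's inequality extends it to any $\rho$. Lemma 4.1 then gives the theorem.

Write $g=g_\pi$, $I=I(\pi)$ and $\ell=\log(\pi/\pi^*)$. By the mean value theorem in the variable $\log\pi$,
$$\Delta B:=B(\pi^*)-B(\pi)=\mathbb E_{\rm ref}[\bar s\,\ell]\qquad\text{for some }\bar s(y)\in[m,M].$$

**Part (a).** Here $g=\beta\ell$ and $\mathrm{Gap}(\pi)=\mathbb E_\pi g\ge0$. Therefore
$$\beta\,\Delta B=\mathbb E_{\rm ref}[\bar s]\,\mathrm{Gap}(\pi)+\mathbb E_{\rm ref}\big[\bar s\,(g-\mathbb E_\pi g)\big]\ge m\,\mathrm{Gap}(\pi)-M\sqrt I .$$
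This is (4) with $\gamma=\beta/m$ and the single term $\chi\sqrt I$.

**Part (b).** Let $z=\beta w^{-a}/a$ and $z^*=\beta(w^*)^{-a}/a$, so that $g=z^*-z$. Every policy has a response with ratio at least $1$, so the range assumption gives $z,z^*\in(0,Q]$.

Put $\bar g=\mathbb E_{\rm ref}g$ and $e=g-\bar g$. Then $I=\mathbb E_\pi e^2+\mathbb E_{\rm ref}e^2\le4Q^2$. If $I=0$, then $g$ is constant, and normalization forces $\pi=\pi^*$. Otherwise let
$$\tau=4(QI)^{1/3}\ge\sqrt I,\qquad F=\{y:g(y)<-\tau\}.$$

*Step 1: conservation of mass gives $\bar g\ge-\tau/2$.* Suppose $d=-\bar g>0$, and let $E=\{g\le-d/2\}$. Outside $E$ we have $e>d/2$, so $\pi(E^c)\le4I/d^2$. On $E$,
$$\frac\pi{\pi^*}=\Big(\frac{z^*}z\Big)^{1/a}\le\frac{z^*}z\le1-\frac d{2Q}.$$
Thus $\pi(E)\le1-d/(2Q)$. The two bounds give $d^3\le8QI$, as claimed. In particular, $|g|\le2|e|$ on $F$.

*Step 2: the bonus bounds $\bar g$ from above.* Where $g\ge0$, we have $a\ell=\log(z^*/z)\ge g/Q$. Where $g<0$, the inequality $\log u\le u^2/4$ gives
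$$a|\ell|=\log\Big(1+\frac{|g|}{z^*}\Big)\le\frac\tau{z^*}+\mathbf 1_F\log\frac{|g|}\tau\le\frac\tau{z^*}+\frac{e^2}{\tau^2}.$$
Now $\mathbb E_{\rm ref}[1/z^*]\le a/\beta$ by Jensen's inequality, and $I/\tau^2=\tau/(64Q)\le a\tau/\beta$. So the negative part of $\ell$ has mean at most $2\tau/\beta$ under $\pi_{\rm ref}$. Consequently $\Delta B\ge m\bar g/(aQ)-2M\tau/\beta$, that is,
$$\bar g\le\frac{aQ}m\,\Delta B+2\chi\frac{aQ}\beta\,\tau .$$

*Step 3: $\bar g$ bounds the gap.* In (1), the first term satisfies $\mathbb E_\pi g\le\bar g+\tau$. The remaining integrand, $\beta(h(w^*)-h(w))$, is positive only where $g<0$. There it is at most $w^*|g|$, because $h'(u)=uf''(u)$. So the complement of $F$ contributes at most $\tau$.

On $F$, put $\lambda=w^*/w>1$. Since $\theta\le a$ and $\theta\le\frac12$,
$$\int_1^\lambda u^{-a}du\le\int_1^\lambda u^{-\theta}du\le2\lambda^{1-\theta}(1-1/\lambda).$$
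By concavity of $u\mapsto u^a$, we also have $a(1-1/\lambda)\le1-\lambda^{-a}=|g|/z$. Hence
$$\beta\big(h(w^*)-h(w)\big)=a\,w\,z\int_1^\lambda u^{-a}du\le2(w^*)^{1-\theta}w^\theta|g|\le2Q^{1-2\theta}(w^*)^{1-\theta}(4we^2)^\theta .$$
By Hölder's inequality, $F$ contributes at most $4Q^{1-2\theta}I^\theta$.

Combining Steps 2 and 3 and using $\chi aQ/\beta\ge1$, we obtain
$$\mathrm{Gap}(\pi)\le\frac{aQ}m\,\Delta B+16\,\chi\frac{aQ}\beta(QI)^{1/3}+4Q^{1-2\theta}I^\theta ,$$
which is (4). ∎

### C.3 Proof of Theorem 4.4

Constants below depend only on the parameters allowed in the statement. The doubling hypothesis has two consequences on $(0,\frac12]$:

- $s(u)/s(u')\le A\max\{u/u',u'/u\}^{\log_2A}$.
- $\varphi(u)-\varphi(u')=\Theta(s(u)\log(u'/u))$ whenever $u<u'=O(u)$.

We set the rare reference mass to $q=(\varepsilon/(n_1n_2))^{C}$. By the first consequence, $\chi$ and every other ratio of slopes below are bounded by a fixed power of $n_1n_2/\varepsilon$. Taking $C$ large therefore makes every error term that contains a positive power of $q$ negligible. Common responses always share their mass equally.

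**Part (b), the term $\chi^3/\varepsilon^3$.** Take the trap of Appendix B.2 with $n=n_2$ and $\delta=\Theta(\varepsilon)$. Here $z(w)=\beta w^{-a}/a$, $\xi=O(q\delta^{-1/a})$, and $h(w)\le w^\alpha\log w$ for $w\ge1$. So the limits for $I$ and $S$ hold with error $O(q^{a/2}\delta^{-1/a})$. Together with (7), this gives
$$S=\Omega(\delta),\qquad I\le(\varepsilon/\chi)^3,\qquad G\ge-O\big(s(1/n_2)+q\,s(\tfrac14)\big)\,\delta .$$

Next take the boost with $\pi_i=p_i=1/n_1$, parameter $\delta_1=C'\delta/\chi$, and decoy $(\pi^{2\delta_1},u_{2\delta_1})$. Its error is exactly $-(1-q)^a\delta_1$ on the common responses and $O((q/\delta_1)^a)$ on the rare one. The rare response appears in a comparison with probability $O(\delta_1)$. Hence
$$I=O(\delta_1^3),\qquad G\ge\Omega\big(s(1/n_1)\,\delta_1\big)-O\big(q\,s(\delta_1)\big).$$

For large $C'$, the equal mixture of the two pairs has $G\ge0$, $S=\Omega(\delta)$ and $I=O(\varepsilon^3/\chi^3)$. Choose the constant in $\delta=\Theta(\varepsilon)$ so that $c_0S\ge\varepsilon$.

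**Part (b), the term $\varepsilon^{-1/a}$.** This term matters only when $\alpha>\frac23$. Let $q_2=(C'\varepsilon)^{1/a}$, and use two common responses and two further responses:

| | common (total) | $y_1$ | $y_2$ |
|---|---|---|---|
| $\pi_{\rm ref}$ | $1-q-q_2$ | $q$ | $q_2$ |
| $\pi^\circ$ | $\frac12$ | $\frac12-q_2$ | $q_2$ |
| $\pi^*$ | $\frac12$ | $\frac14$ | $\frac14$ |

The error is $0$ on the common responses, $O(q^a)$ on $y_1$, and $O(1)$ on $y_2$. So $I=O(q_2)$. The $y_2$ term of (1) gives
$$S\ge\beta q_2\big(h(1/(4q_2))-1/a\big)=\Omega(q_2^{\,a}),$$
which is at least $\varepsilon/c_0$ for large $C'$. Finally,
$$G=q_2\big(\varphi(q_2)-\varphi(\tfrac14)\big)-q\big(\varphi(\tfrac14)-\varphi(\tfrac12-q_2)\big)\ge\big(\Omega(q_2)-O(q)\big)\,s(\tfrac14)\ge0 .$$
Apply Lemma 3.2 to whichever of the two constructions has the smaller bound on $I$.

**Part (a).** Let $\delta=4\varepsilon/(c_0\beta)$ and $\delta_1=C'\delta/\chi$. Both are at most $\frac18$ when $c$ is small. We use two prompts, each with one rare response of reference mass $q$. All ratios lie in $[\frac12,1/q]$, so the range is at most $\beta\log(2/q)\le1$.

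The first prompt has $n_2$ common responses. The decoy is $\pi_{\rm ref}$. The truth multiplies the common masses by $1-\delta$ and gives the remainder to the rare response. The error is constant on the common responses and bounded on the rare one, so $I=O(q)$. Moreover,
$$S=\beta\,\mathrm{KL}(\pi_{\rm ref}\|\pi^*)\ge\beta\big((1-q)\delta-q\log(1/q)\big)\ge\beta\delta/2 .$$
The rare response only increases the gain, so $G\ge-O(s(1/n_2)\,\delta)$.

The second prompt has $n_1$ common responses. The truth gives the rare response mass $\frac14$, and the decoy gives it $\frac14+\delta_1$. Then $|g|\le4\beta\delta_1$, so $I=O(\varepsilon^2/\chi^2)$. The gain satisfies
$$G\ge\big(\Omega(s(1/n_1))-O(q\,s(\tfrac14))\big)\,\delta_1 .$$

For large $C'$, the equal mixture of the two prompts has $G\ge0$, $S\ge\varepsilon/c_0$ and $I=O(\varepsilon^2/\chi^2)$. The number $N=c\chi^2/\varepsilon^2$ is at least $1/(c\beta^2)$, so Lemma 3.2 applies when $c$ is small. ∎
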